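\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Policy Evaluation and Optimal Stopping with\\ Polylogarithmically Many Bellman Backups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many variants of Q-learning and value iteration use momentum to speed up the Bellman iteration. In the worst case they still need a number of backups proportional to the horizon $H=1/(1-\gamma)$, and this is unavoidable for methods that combine past iterates linearly. This paper shows that for policy evaluation the barrier disappears once that restriction is dropped. For any Markov chain on $n$ states, our randomized algorithm applies the Bellman operator to $\polylog(nH)$ vectors and builds a model with $\polylog(nH)$ nonzero entries per row. With this model as a matrix momentum coefficient, every reward function is evaluated to accuracy $\varepsilon$ in $O(\log(nH/\varepsilon))$ further backups. The algorithm uses no transition samples and no products with the transposed matrix, and it assumes neither reversibility nor mixing. The result extends to general nonnegative matrices and to optimal stopping. It rests on a structure theorem: every Markov chain has a space of polylogarithmic dimension that approximates all of its value functions on the successors of each state.
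\end{abstract}

\section{Introduction}

Value iteration and Q-learning solve the Bellman equation by applying the Bellman operator repeatedly. Each application, or \emph{backup}, shrinks the error by the discount factor $\gamma$. A constant-factor improvement therefore takes about $H=1/(1-\gamma)$ backups, which is slow for long-horizon problems.

The analogy with gradient descent suggests using earlier iterates to do better. Speedy Q-learning \citep{azar}, matrix momentum \citep{devraj} and MomentumQ \citep{weng} all follow this idea. None of them is known to improve the order of the worst-case dependence on $H$ when backups are exact. For example, the transient term in the tabular bound of \citet{weng} is of order $V_{\max}H/T$ after $T$ steps. \citet{goyal} and \citet{leeryu23} explain why. If the iterates stay in the span of past Bellman residuals, then order $H$ backups are necessary, even for evaluating a single policy. \citet{leeryu23,leeryu25} note that an algorithm outside this class might break their lower bounds.

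This leaves a basic question: how much acceleration can be extracted from the outputs of the Bellman operator? We show that for policy evaluation and optimal stopping the acceleration is exponential.

\subsection{Main Contributions}

First, we prove that $\polylog(nH)+O(\log(1/\varepsilon))$ backups suffice to evaluate any policy on $n$ states to accuracy $\varepsilon$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:pe}). To our knowledge, all published bounds for general chains in this model are polynomial in $\min\{n,H\}$. The theorem applies to every system $V=R+AV$ with a nonnegative matrix $A$ whose powers are summable, and it uses only products $v\mapsto Av$.

Second, we prove a structure theorem for Markov chains (Theorem~\ref{thm:structure}). A value function of size $H$ can vary by $\sqrt H$ among the successors of every state. We show that one space of dimension $O(\log^2(nH))$ accounts for almost all of this variation, simultaneously for all bounded rewards. The remainder is polylogarithmic on average along a trajectory.

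Third, we show that polylogarithmically many backups also solve optimal stopping problems (Theorem~\ref{thm:stop}). More generally, they solve every control problem in which actions affect only the reward and the probability of termination.

These are results on the number of exact backups. The computation between backups is polynomial in $n$, and the exponent of the logarithm is large. We do not claim a practical method, and we do not treat general control problems.

\subsection{Related Work}

\textbf{Accelerated value iteration:} \citet{goyal} obtain Nesterov's rate for reversible chains. \citet{leeryu23} obtain the optimal Bellman residual among span methods by anchoring. \citet{lee26} proves gains for a corrected heavy-ball Q-learning under additional gap conditions. Our bound needs no condition on the chain.

\textbf{Backups combined with samples or models:} Given a generative model as well as exact backups, \citet{jin} solve discounted problems with $\tilde O(H/L)$ backups and $\tilde O(L^2)$ samples per state-action pair, for $1\le L\le H$. With samples alone, the model-free complexity is settled up to logarithms by \citet{chen}, and it is polynomial in $H$. Our outer iteration is the operator splitting iteration of \citet{rakhsha22}, who assume that an accurate model is given. \citet{rakhsha24} correct a given model so that it is exact on chosen test functions. We use the same kind of correction. What is new is that polylogarithmically many test functions always suffice, and that they and the model can be found from backups.

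\textbf{Linear system solvers:} Nearly linear time solvers for directed chains and M-matrices \citep{cohen18,ahmadinejad} read the entries of the matrix and rescale it on both sides. The left scaling is computed using the transpose, which a backup does not provide. \citet{jambulapati} recover preconditioners for symmetric Laplacian-like matrices from products. Without sign structure, the absence of the transpose is a real obstacle: well-conditioned systems can require order $n$ products \citep{derezinski}.

\textbf{Sources of our techniques:} Lemma~\ref{lem:contact} adapts the contact-set argument behind the discrete Aleksandrov--Bakelman--Pucci estimate \citep{kuo}, used here in logarithmic dimension. Theorem~\ref{thm:structure} is related in spirit to harmonic coordinates \citep{owhadi}, to bounds on martingale dimension \citep{hino}, and to the test vectors of bootstrap multigrid \citep{brandt}. We use Cauchy sketches \citep{indyk,sohler}, precision sampling \citep{andoni}, hashing with medians \citep{cormode}, and barycentric spanners \citep{awerbuch}. Building preconditioners along a sequence of gradually harder systems is also a known device \citep{kapralov,cohen16}.

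\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states the results and outlines the argument. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Policy Evaluation}

Consider a finite Markov decision process $(\mathcal X,\mathcal U,P,R,\gamma)$ with $n=|\mathcal X|$ and rewards in $[0,1]$. A policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $R^\pi$. Its value $V^\pi$ is the fixed point of
\[
\mathcal T^\pi V=R^\pi+\gamma P^\pi V .
\]
A backup evaluates $\mathcal T^\pi$ at a vector of our choice. Since $\mathcal T^\pi0=R^\pi$, each further backup amounts to one product with $\gamma P^\pi$. The optimality operator on Q-functions supplies the same product, for any $\pi$, when it is applied to $Q(x,u)=v(x)$.

\subsection{The Product Model}

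We say that an entrywise nonnegative matrix $A\in\R^{n\times n}$ has \emph{horizon at most $H$} if $\sum_{t\ge0}A^t\one\le H\one$. In that case
\[
G:=(I-A)^{-1}=\sum_{t\ge0}A^t\ge I\quad\text{entrywise}.
\]
Given $R\in\R^n$, we write $\mathcal TV=R+AV$ and $V^\star=GR$. Policy evaluation is the case $A=\gamma P^\pi$ and $H=1/(1-\gamma)$.

The algorithm knows $n$ and $H$. It accesses $A$ only through \emph{products} $v\mapsto Av$. As usual in oracle complexity, arithmetic is exact. The entries of $A$ are arbitrary nonnegative reals, and $A$ may be dense.

\subsection{Notation and Standard Facts}

Absolute values, inequalities and the product $\circ$ act entrywise. We write $\norm{\cdot}$ for the supremum norm and its operator norm. For a vector $\sigma>0$, let $\norm{v}_{(\sigma)}=\max_x|v(x)|/\sigma(x)$, with the same symbol for the operator norm. Each state $x$ has a \emph{local seminorm}
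\[
\norm{v}_x=\sum_yA(x,y)\,|v(y)|,
\]
which is a norm when $A$ has positive entries. The associated distance is $\dist_x$.

Fix $\delta\in(0,1/2]$ and let $\iota=\log(2nH/\delta)$. We write $\poly(\iota)$ for a quantity bounded by $C\iota^C$ with an absolute constant $C$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-c_0\iota}$, conditionally on all earlier steps. The absolute constant $c_0$ is fixed in Appendix~\ref{app:main}, and other constants may depend on it.

We use three standard facts.
\begin{itemize}
\item[(F1)] A \emph{Cauchy vector} $c$ has independent standard Cauchy entries. For fixed $v$, the variable $\langle c,v\rangle$ has the law of $\norm{v}_1\zeta$, where $\zeta$ is standard Cauchy. Also $\Prob(|\zeta|>t)\le1/t$, the median of $|\zeta|$ is $1$, and $1/\zeta$ has the law of $\zeta$.
\item[(F2)] (Auerbach's lemma.) A normed space of dimension $D$ has a basis of unit vectors whose coordinate functionals have norm one. By Hahn--Banach, every subspace of dimension $D$ is therefore the range of a projection of norm at most $D$.
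\item[(F3)] \citep{awerbuch} From a finite set spanning $\R^D$ one can select, in polynomially many arithmetic operations, a basis in which every member of the set has coordinates in $[-2,2]$.
\end{itemize}

\section{Calibrated Value Iteration}\label{sec:alg}

\subsection{The Iteration}

Given a known matrix $\hat A$, we iterate
\begin{equation}\label{eq:iter}
V_{t+1}=\mathcal TV_t+\hat A\,(V_{t+1}-V_t),
\qquad\text{that is,}\qquad
V_{t+1}=V_t+(I-\hat A)^{-1}(\mathcal TV_t-V_t).
\end{equation}
This is an implicit momentum step with a matrix coefficient, and it costs one backup. The choice $\hat A=0$ gives value iteration, while $\hat A=A$ converges in one step. The task is to find a good $\hat A$ from very few products. Its entries may be negative.

Sampling a few successors of each state is not enough. Consider a symmetric walk on a line in which every move passes through one of many parallel intermediate states. Keeping $k$ random successors per state creates a spurious drift of order $k^{-1/2}$ at each site, which ruins the long-range behavior. In this example the drift disappears if the model is made exact on the position function. Our algorithm finds functions that play the role of position for an arbitrary chain.

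\subsection{Learning the Model}

Suppose first that $A$ has positive entries and that we have an \emph{approximate solver}. By this we mean a linear map $\tilde G$ with
\begin{equation}\label{eq:solver}
(I-A)\tilde G=I-E,\qquad\norm{E}\le\frac1{8H^2}.
\end{equation}
Algorithm~\ref{alg:cal} evaluates random rewards and collects the resulting value functions in a test space $W$. At each state it measures how well one batch of test vectors predicts a fresh batch. The prediction errors set the scale of the next random rewards. Finally it samples a sparse model that agrees with $A$ on $W$.

Here $J=\lceil\log_2(2H)\rceil$. The odd integer $d=O(\iota)$ and the numbers $\Lambda_0,k=\poly(\iota)$ are specified in Appendices~\ref{app:structure} and~\ref{app:main}.

\begin{algorithm}[ht]
\caption{Calibrate}\label{alg:cal}
\begin{algorithmic}[1]
\Require products with a positive matrix $A$ of horizon at most $H$; an approximate solver $\tilde G$
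\State $\sigma_0=\one$ and $W=\spn\{\one\}$
\For{$j=0,\dots,J-1$}
\State Draw Cauchy vectors $c_1,\dots,c_{2d}$, compute $w_i=\tilde G(\sigma_j\circ c_i)$, and add these vectors to $W$
\State For every $x$, use Lemma~\ref{lem:frame} to compute an estimate $\tilde\rho_j(x)$ of
\Statex \qquad\qquad $\rho_j(x)=\operatorname{median}_{d<l\le2d}\ \dist_x\big(w_l,\spn(w_1,\dots,w_d)\big)$
\State $\sigma_{j+1}=\tilde\rho_j/(2\Lambda_0)+\one/(4H)$
\EndFor
\State Use Lemma~\ref{lem:model} to draw independent sparse matrices $Z_1,\dots,Z_k$ that agree with $A$ on $W$
\Ensure $\hat A=\frac1k\sum_{i=1}^kZ_i$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} removes the two assumptions. A tiny perturbation makes the matrix positive. The horizon is then doubled in stages, and the model from one stage provides the approximate solver for the next. Each new model replaces the previous one, so the costs of the stages add. The number $\eta$ and the solvers are specified in Appendix~\ref{app:main}.

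\begin{algorithm}[ht]
\caption{Calibrated value iteration}\label{alg:main}
\begin{algorithmic}[1]
\Require products with a nonnegative matrix $A$ of horizon at most $H$
\State $\bar A=A+\eta\one\one^\top$, \ $q=\lceil\log_2(2H)\rceil+2$, \ $\hat A_0=0$
\State $A_s=(1-2^{-s})\bar A$ for $0\le s<q$, and $A_q=\bar A$
\For{$s=1,\dots,q$}
\State Build an approximate solver $\tilde G_s$ for $A_s$ from $\hat A_{s-1}$
\State $\hat A_s=\mathrm{Calibrate}(A_s,\tilde G_s)$, with horizon bound $2H$
\EndFor
\State For any reward vector, run \eqref{eq:iter} with $\hat A=\hat A_q$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Policy Evaluation}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be nonnegative with horizon at most $H$. Algorithm~\ref{alg:main} computes $\hat A$ using $\poly(\iota)$ products with $A$ and $\poly(n,\iota)$ arithmetic operations. Each row of $\hat A$ has $\poly(\iota)$ nonzero entries. With probability at least $1-\delta$, the matrix $I-\hat A$ is invertible and the iterates \eqref{eq:iter} satisfy
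\[
\norm{V_t-V^\star}\le\Big(\frac{2nH}{\delta}\Big)^{C}\,2^{-t}\,\norm{V_0-V^\star}
\]
simultaneously for all $R$, all $V_0$ and all $t\ge0$. Here $C$ is an absolute constant.
\end{theorem}

The horizon no longer appears in the contraction factor. Taking $A=\gamma P^\pi$ and $V_0=0$ gives the following bound.

\begin{corollary}\label{cor:pe}
For every policy $\pi$ and every $\varepsilon\in(0,1)$, a vector $V$ with $\norm{V-V^\pi}\le\varepsilon$ can be computed with probability at least $1-\delta$ from
\[
\polylog\Big(\frac{2n}{(1-\gamma)\delta}\Big)+\log_2\frac1\varepsilon
\]
backups.
\end{corollary}

Theorem~\ref{thm:main} also covers undiscounted absorbing chains, with $H$ a bound on the expected absorption time. It covers $A=\gamma(P^\pi)^\top$ as well, whose horizon is at most $n/(1-\gamma)$. Thus PageRank vectors and discounted occupancy measures can be computed from polylogarithmically many applications of the map $\mu\mapsto\mu P^\pi$ alone.

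\subsection{Local Structure of Value Functions}

The key step is a deterministic inequality. It says that a trajectory cannot spend long at states where many value functions are locally independent.

\begin{lemma}\label{lem:contact}
Let $A$ be nonnegative with finite horizon. Let $\sigma>0$, $\rho\ge0$ and $w_1,\dots,w_p$ be vectors in $\R^n$, and set
\[
g=G\Big(\sigma+\sum_{i=1}^p|(I-A)w_i|\Big).
\]
Let $m$ be an integer with $2^m>\sum_x\big(1+g(x)/\sigma(x)\big)$. Suppose that for every state $x$, at least $m$ indices $i$ satisfy
\begin{equation}\label{eq:new}
\dist_x\big(w_i,\spn(w_1,\dots,w_{i-1})\big)\ge\rho(x).
\end{equation}
Then $G\rho\le4g$.
\end{lemma}

The law of total variance bounds the sum of the \emph{squares} of the local fluctuations along a trajectory. Passing to their sum loses a factor $\sqrt H$. Lemma~\ref{lem:contact} bounds the sum itself, once logarithmically many directions are removed at each state. Applying it to random rewards gives the structure theorem.

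\begin{theorem}\label{thm:structure}
Let $A$ have positive entries and horizon at most $H$. There exist a subspace $W\ni\one$ of dimension $O(\iota^2)$, a vector $\sigma\ge\one$ with $\norm{G\sigma}\le3H$, and for every state $x$ a finite list $\mathcal E_x$ of vectors in $W$, with the following properties.
\begin{enumerate}
\item[(i)] For every $x$, $\sum_{e\in\mathcal E_x}\norm{e}_x\le\Lambda\sigma(x)$, where $\Lambda=\poly(\iota)$.
\item[(ii)] For every $x$ and every $\xi$ with $|\xi|\le\sigma$, some $w\in W$ satisfies $|G\xi-w|\le\sum_{e\in\mathcal E_x}|e|$.
\end{enumerate}
Given an approximate solver, the loop of Algorithm~\ref{alg:cal} finds such a space $W$ w.h.p. It uses $O(\iota^2)$ calls to the solver and $\poly(\iota)$ further products.
\end{theorem}

In particular, $\dist_x(GR,W)\le\Lambda\sigma(x)$ for every state and every reward with $\norm{R}\le1$. The bound on $G\sigma$ says that $\sigma$ has constant size on average over the horizon.

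\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Linear sketches let us sample all rows of $A$ at once, with importance weights adapted to $W$. We then correct each sampled row so that it is exact on $W$ (Lemma~\ref{lem:model}). By Theorem~\ref{thm:structure}, each matrix $(A-Z_i)G$ has polylogarithmic norm and small mean in $\norm{\cdot}_{(\sigma)}$. Their average $K$ need not have small norm, but its powers decay geometrically (Lemma~\ref{lem:powers}). The residual of \eqref{eq:iter} is multiplied by $K(I+K)^{-1}$ at each step, which gives the rate.
\end{proof}

\subsection{Optimal Stopping}

Now suppose that action $u$ at state $x$ earns $R(x,u)\in[0,1]$ and lets the process continue with probability $\kappa(x,u)\in[0,1]$. If the process continues, it moves according to a stochastic matrix $P$. The optimal value solves
\begin{equation}\label{eq:stop}
V^\star(x)=\max_{u\in\mathcal U}\big\{R(x,u)+\gamma\kappa(x,u)(PV^\star)(x)\big\}.
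\end{equation}
Optimal stopping, a classical setting for Q-learning \citep{tsitsiklis}, is the case $\kappa\in\{0,1\}$. We assume that $R$ and $\kappa$ are known. A backup of the Q-function then supplies one product with every row of $P$ that enters \eqref{eq:stop}.

\begin{theorem}\label{thm:stop}
For every $\varepsilon\in(0,1)$, the solution of \eqref{eq:stop} can be computed to accuracy $\varepsilon$ in supremum norm, with probability at least $1-\delta$, from
\[
\polylog\Big(\frac{2n}{(1-\gamma)\varepsilon\delta}\Big)
\]
backups and polynomially many arithmetic operations.
\end{theorem}

The proof reduces \eqref{eq:stop} to logarithmically many linear systems and solves each of them by Theorem~\ref{thm:main}.

\section{Conclusion}

The outputs of the Bellman operator contain enough information to evaluate any policy, and to solve any stopping problem, with polylogarithmically many backups. Scalar momentum cannot use this information, but a sparse matrix coefficient calibrated on a few random value functions can. Natural next steps are to lower the exponent of the logarithm, to analyze rounding errors, and to reduce the computation between backups.

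\appendix
\bigskip
\noindent\textbf{\Large Appendices}

\section{Proof of Lemma~\ref{lem:contact}}

We have $g\ge\sigma>0$ and $\norm{g}_x=(Ag)(x)\le g(x)$. Since $|w_i|\le G|(I-A)w_i|$, we also have $\sum_i|w_i|\le g$.

Suppose that $(G\rho)(z)>4g(z)$ for some $z$. For $\theta\in\{-1,1\}^p$, write $w_\theta=\sum_i\theta_iw_i$. Let $\lambda_\theta$ be the least real number such that
\[
F_\theta:=\lambda_\theta g+2w_\theta-G\rho\ge0 .
\]
Evaluating at $z$ gives $\lambda_\theta>2$. It follows that
\[
(I-A)F_\theta=\lambda_\theta\sigma+\sum_i\Big(\lambda_\theta|(I-A)w_i|+2\theta_i(I-A)w_i\Big)-\rho\ \ge\ \lambda_\theta\sigma-\rho .
\]
By minimality of $\lambda_\theta$, we can choose a state $x=x_\theta$ with $F_\theta(x)=0$. Because $F_\theta$ is nonnegative,
\begin{equation}\label{eq:contact}
0\le\norm{F_\theta}_x=(AF_\theta)(x)=-\big((I-A)F_\theta\big)(x)\le\rho(x)-\lambda_\theta\sigma(x).
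\end{equation}
Hence $\rho(x)>0$ and $0<\lambda_\theta\le\rho(x)/\sigma(x)$. Give $\theta$ the label
\[
\big(x,\ \lfloor\lambda_\theta g(x)/\rho(x)\rfloor\big).
\]
The number of possible labels is at most $\sum_x(1+g(x)/\sigma(x))<2^m$.

Let $\theta\ne\theta'$ have the same label, with state $x$. Then $|\lambda_\theta-\lambda_{\theta'}|\,g(x)\le\rho(x)$, and \eqref{eq:contact} gives
\[
2\norm{w_\theta-w_{\theta'}}_x\le\norm{F_\theta}_x+\norm{F_{\theta'}}_x+|\lambda_\theta-\lambda_{\theta'}|\norm{g}_x\le3\rho(x).
\]
Let $i$ be the last index at which $\theta$ and $\theta'$ differ. The left side is at least $4\dist_x(w_i,\spn(w_1,\dots,w_{i-1}))$. So $i$ does not satisfy \eqref{eq:new} at $x$.

A sign vector with a given label is therefore determined by its entries at the indices that violate \eqref{eq:new}. There are at most $p-m$ such indices, so each label is carried by at most $2^{p-m}$ sign vectors. This accounts for fewer than $2^p$ sign vectors in total, a contradiction. \qed

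\section{Sampling a Model from Products}

In this appendix, $A$ has positive entries and $W\subseteq\R^n$ is a known subspace of dimension $D\ge1$. For $\varphi\in\R^n$ and a state $x$, define the linear functional
\begin{equation}\label{eq:functional}
\ell_{x,\varphi}(w)=\sum_yA(x,y)\varphi(y)w(y)=\big(A(\varphi\circ w)\big)(x),\qquad w\in W.
\end{equation}
Applying $A(\varphi\circ\,\cdot\,)$ to a basis of $W$ costs $D$ products. It reveals $\ell_{x,\varphi}$ for all $x$ at once.

\begin{lemma}\label{lem:frame}
With $O(D^2\iota)$ products one can compute, for every $x$, vectors $\psi_{x,1},\dots,\psi_{x,M}\in W$, where $M=O(D\iota)$. W.h.p., the following hold for all $x$:
\begin{enumerate}
\item[(a)] $\norm{\psi_{x,j}}_x\le1$ for all $j$;
\item[(b)] every $w\in W$ equals $\sum_j\alpha_j\psi_{x,j}$ for some $\alpha$ with $\norm{\alpha}_1\le\Gamma\norm{w}_x$, where $\Gamma=64D^5$.
\end{enumerate}
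Consequently, the known Euclidean norm $\sqrt M\min\{\norm{\alpha}_2:w=\sum_j\alpha_j\psi_{x,j}\}$ on $W$ lies between $\norm{w}_x$ and $\sqrt M\,\Gamma\norm{w}_x$.
\end{lemma}

\begin{proof}
Fix $x$. By (F1), if $c$ is a Cauchy vector and $w$ is fixed, then $\ell_{x,c}(w)$ has the law of $\norm{w}_x\zeta$.

A \emph{trial} draws Cauchy vectors $c_1,\dots,c_D$ and sets $\ell_j=\ell_{x,c_j}$. These functionals are almost surely linearly independent, since $\ell_j$ almost surely does not vanish on a given nonzero vector in the common kernel of the earlier ones. Let $e_1,\dots,e_D\in W$ be the dual basis. We have $e_j=w/\ell_j(w)$, where $w$ spans the common kernel of the other functionals and is independent of $c_j$. Hence $\norm{e_j}_x$ has the law of $|\zeta|$.

Let $b_1,\dots,b_D$ be a basis as in (F2) for $\norm{\cdot}_x$. By (F1) and a union bound, with probability at least $1/2$,
\[
\norm{e_j}_x\le4D\quad\text{and}\quad|\ell_j(b_i)|\le4D^2\qquad\text{for all }i,j.
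\]
Call such a trial good for $x$. In a good trial, $|\ell_j(w)|\le4D^3\norm{w}_x$ for all $w\in W$.

Run $O(\iota)$ trials. W.h.p., every $x$ has a good one. Then draw $O(\iota)$ fresh Cauchy vectors $c$. For each dual basis vector $e$ obtained for $x$, let $\nu(e)$ be twice the median of the values $|\ell_{x,c}(e)|$. By Hoeffding's inequality, w.h.p. $\norm{e}_x\le\nu(e)\le4\norm{e}_x$ for all $x$ and $e$.

Let the $\psi_{x,j}$ be the vectors $e/\nu(e)$ from all trials. This gives (a). For (b), expand $w=\sum_j\ell_j(w)e_j$ in a good trial. The sum of the absolute coefficients is at most $D\cdot4D^3\norm{w}_x\cdot16D$. The last claim follows from (a), (b) and $\norm{\alpha}_2\le\norm{\alpha}_1\le\sqrt M\norm{\alpha}_2$.
\end{proof}

The next lemma is a form of precision sampling \citep{andoni}. We prove the version that we need.

\begin{lemma}\label{lem:sketch}
Let $\epsilon\in(0,1/2]$ and $L=\log(2n/\epsilon)$. There is a random linear map on $\R^n$ with $O(L^2/\epsilon)$ outputs, together with a decoder, that has the following property. For every $v$ with $\norm{v}_1\le1$, the decoded vector $\hat v\in\{-1,0,1\}^n$ always has $O(L)$ nonzero entries, and $\norm{\E\hat v-v}_1\le5\epsilon$.
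\end{lemma}

\begin{proof}
Draw independent $U_y$ uniform on $(0,1)$, and set $z_y=v_y/U_y$. Hash the coordinates independently and uniformly into $b$ buckets, and record the sum of $z$ over each bucket. Repeat the hashing an odd number $O(L)$ of times, with the same $z$. Let $\tilde z_y$ be the median of the sums of the buckets that contain $y$.

Let $\Sigma=\sum_y\min\{1,|z_y|\}$. Its terms are independent and lie in $[0,1]$, and
\[
\E\Sigma=\sum_{y:\,v_y\neq0}|v_y|\big(1+\log(1/|v_y|)\big)\le2+\log n .
\]
Thus $\E e^\Sigma\le e^{2\E\Sigma}$, and $\Sigma\le C_1L$ with probability at least $1-\epsilon/(2n)$ for a suitable constant $C_1$.

Take $b=\lceil4C_1L/\epsilon\rceil$ and condition on a vector $z$ with $\Sigma\le C_1L$. In one repetition, the sum of $\min\{1,|z_{y'}|\}$ over the other coordinates $y'$ in the bucket of $y$ has mean at most $\epsilon/4$. With probability at least $3/4$ this sum is at most $\epsilon<1$, and then the bucket sum is within $\epsilon$ of $z_y$. Taking medians, the event
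\[
\mathcal G=\{\Sigma\le C_1L\ \text{ and }\ \norm{\tilde z-z}\le\epsilon\}
\]
has probability at least $1-\epsilon/n$.

Set $\hat v_y=\sign(\tilde z_y)\mathbb I\{|\tilde z_y|\ge1\}$. If more than $2C_1L$ entries are nonzero, replace $\hat v$ by $0$. On $\mathcal G$ no replacement occurs, because every nonzero entry has $|z_y|\ge1/2$.

The vector $v^\circ_y=\sign(z_y)\mathbb I\{|z_y|\ge1\}$ has mean $v$. On $\mathcal G$ we have $|\hat v_y-v_y^\circ|\le\mathbb I\{1-\epsilon\le|z_y|\le1+\epsilon\}$, and this indicator has mean at most $3\epsilon|v_y|$. Off $\mathcal G$ we use $\norm{\hat v-v^\circ}_1\le2n$. Hence $\E\norm{\hat v-v^\circ}_1\le3\epsilon+2\epsilon$.
\end{proof}

\begin{lemma}\label{lem:model}
Suppose that $\one\in W$ and that vectors satisfying (a) and (b) of Lemma~\ref{lem:frame} are given. Let $\epsilon\in(0,1)$. There is $\Lambda_1=\poly(\iota,D,1/\epsilon)$ such that, with at most $\Lambda_1$ products, one can generate a random matrix $Z$ with at most $\Lambda_1$ nonzero entries per row. For all $w\in W$ and all $x$, it satisfies
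\[
Zw=Aw,\qquad\big(|Z|\,|w|\big)(x)\le\Lambda_1\norm{w}_x,\qquad\big(|\E Z-A|\,|w|\big)(x)\le\epsilon\norm{w}_x .
\]
The first two properties hold for every outcome.
\end{lemma}

\begin{proof}
Fix $x$ and write $a=A(x,\cdot)$ and $\psi_j=\psi_{x,j}$. Let $\tau(y)=\max_j|\psi_j(y)|$, with the maximum attained at $j(y)$. By (b),
\begin{equation}\label{eq:sens}
|w(y)|\le\Gamma\norm{w}_x\,\tau(y)\qquad\text{for all }w\in W\text{ and all }y.
\end{equation}
Taking $w=\one$ shows that $\tau>0$. For a row vector $b$, let $[b]=\sum_y|b(y)|\tau(y)$. By (a), each vector $v_j=a\circ\psi_j$ has $\norm{v_j}_1\le1$. Hence $[a]\le M$.

\emph{Sampling.} Draw one linear map from Lemma~\ref{lem:sketch}, with accuracy $\epsilon'=\epsilon/(5\Gamma M(1+2D))$, and use it for all $x$ and $j$. If $\varphi$ is a row of this map, then $\langle\varphi,v_j\rangle=\ell_{x,\varphi}(\psi_j)$. So all the sketches together cost $D$ products per row of the map. Decode $\hat v_j$ and set
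\[
\tilde a(y)=\hat v_{j(y)}(y)/\psi_{j(y)}(y).
\]
Both $[\tilde a]$ and the number of nonzero entries of $\tilde a$ are at most $\sum_j\norm{\hat v_j}_1=O(M\log(2n/\epsilon'))$. Also $[\E\tilde a-a]\le\sum_j\norm{\E\hat v_j-v_j}_1\le5M\epsilon'$.

\emph{Correction.} The known functionals $w\mapsto w(y)/\tau(y)$ span the dual of $W$. Apply (F3) to them, obtaining states $y_1,\dots,y_D$. For a row vector $b$, let $\mathcal Lb$ be the unique row vector supported on these states that acts on $W$ as $b$ does. The map $\mathcal L$ is linear, and the coordinate bound in (F3) gives $[\mathcal Lb]\le2D[b]$. We can compute $\mathcal La$, because $D$ products reveal the action of $A$ on $W$.

Define row $x$ of $Z$ as $\hat a=\tilde a+\mathcal L(a-\tilde a)$. It acts on $W$ as $a$ does, and it has at most $D$ more nonzero entries than $\tilde a$. Moreover,
\[
[\hat a]\le(1+2D)[\tilde a]+2DM,\qquad[\E\hat a-a]\le(1+2D)\,5M\epsilon'=\epsilon/\Gamma .
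\]
By \eqref{eq:sens}, $\sum_y|b(y)||w(y)|\le\Gamma\,[b]\,\norm{w}_x$ for every $b$ and every $w\in W$. The claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

We first analyze one round of the loop.

\begin{lemma}\label{lem:round}
Let $\tilde G$ satisfy \eqref{eq:solver}, and let $\sigma\ge\one/(4H)$ satisfy $\norm{G\sigma}\le H$. Let $d$ be odd, with $d/\iota$ equal to a sufficiently large constant up to rounding. For independent Cauchy vectors $c_1,\dots,c_{2d}$, set
\[
w_i=\tilde G(\sigma\circ c_i),\qquad W_i=\spn(w_1,\dots,w_i),\qquad\rho(x)=\operatorname{median}_{d<l\le2d}\dist_x(w_l,W_d).
\]
Then the following hold w.h.p.
\begin{enumerate}
\item[(a)] $G\rho\le C_2\iota^2\,G\sigma$ for a constant $C_2$.
\item[(b)] For every $x$ there is a list $\mathcal E_x$ of vectors in $W_{2d}$ with $\sum_{e\in\mathcal E_x}\norm{e}_x\le8d(d+1)\rho(x)$ such that, whenever $|\xi|\le\sigma$, some $w\in W_d$ satisfies $|G\xi-w|\le\sum_{e\in\mathcal E_x}|e|$.
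\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma\le G\sigma\le H\one$, condition \eqref{eq:solver} gives
\begin{equation}\label{eq:Esmall}
|E|\sigma\le\one/(8H)\le\sigma/2 .
\end{equation}

\emph{Part (a).} Let $w$ be an independent copy of $w_1$, and define the upper quartile
\[
Q_i(x)=\sup\big\{t\ge0:\ \Prob\big(\dist_x(w,W_i)\ge t\mid W_i\big)\ge1/4\big\}.
\]
Given $W_i$, the distance is at least $Q_i(x)$ with probability at least $1/4$, and it exceeds $Q_i(x)$ with probability at most $1/4$. Also $Q_i(x)$ is nonincreasing in $i$.

By Hoeffding's inequality, $\rho(x)\le Q_d(x)$ except with probability $e^{-d/8}$. By the Hoeffding--Azuma inequality, except with probability $e^{-d/32}$, at least $d/8$ indices $i\le d$ satisfy $\dist_x(w_i,W_{i-1})\ge Q_{i-1}(x)$. So w.h.p., for every $x$, at least $d/8$ indices $i\le d$ satisfy \eqref{eq:new}.

Next we control the rewards that generate the $w_i$. Let
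\[
g_i=G|(I-A)w_i|\le G(I+|E|)(\sigma\circ|c_i|).
\]
Fix a state $z$. By \eqref{eq:Esmall}, $g_i(z)$ is at most a fixed nonnegative combination of the entries of $|c_i|$, with total weight at most $2(G\sigma)(z)$. All these entries are at most $64n$ with probability at least $63/64$, and $\E\min\{|\zeta|,64n\}\le1+\log(64n)$. By Markov's inequality,
\begin{equation}\label{eq:gi}
g_i(z)\le128\big(1+\log(64n)\big)(G\sigma)(z)
\end{equation}
with probability at least $31/32$, independently over $i$. Let $I_z$ be the set of $i\le d$ that satisfy \eqref{eq:gi}. W.h.p., every $I_z$ omits at most $d/16$ indices.

Apply Lemma~\ref{lem:contact} to the subsequence $(w_i)_{i\in I_z}$, so that $g=G\sigma+\sum_{i\in I_z}g_i$. Deleting vectors can only increase the distances in \eqref{eq:new}. Hence every state keeps at least $m=\lceil d/16\rceil$ valid indices.

It remains to check the size condition on $m$. W.h.p., all entries of $c_1,\dots,c_d$ are at most $d\,e^{O(\iota)}$ in absolute value, with an implied constant that does not depend on $d$. Then $\sum_x(1+g(x)/\sigma(x))\le d^2e^{O(\iota)}$, which is less than $2^m$ when $d/\iota$ is large enough. Lemma~\ref{lem:contact} and \eqref{eq:gi} now give
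\[
(G\rho)(z)\le4g(z)\le C_2\iota^2(G\sigma)(z).
\]
This holds for every $z$.

\emph{Part (b).} Condition on $w_1,\dots,w_d$ and fix $x$. By (F2), there is a projection $\Pi$ onto $W_d$ of norm at most $d$ with respect to $\norm{\cdot}_x$. For $d<l\le2d$, let $e_l=(I-\Pi)w_l\in W_{2d}$. Then
\[
\norm{e_l}_x\le(d+1)\dist_x(w_l,W_d).
\]
Let $S_x$ be the set of these $l$ with $\dist_x(w_l,W_d)\le\rho(x)$. It contains more than half of them. Let $\mathcal E_x=(8e_l)_{l\in S_x}$. This list has the required total norm.

Let $b(y)$ be the $\ell_1$ norm of row $y$ of $(I-\Pi)\tilde G\diag(\sigma)$. By (F1), the values $e_l(y)$ are independent over $l$, each with the law of $b(y)\zeta$. Since $\Prob(|\zeta|\ge1/4)\ge3/4$, w.h.p., for all $x$ and $y$, more than half of the indices $l$ satisfy $|e_l(y)|\ge b(y)/4$. At least one of them lies in $S_x$. Therefore $b\le4\sum_{l\in S_x}|e_l|$.

Now let $|\xi|\le\sigma$. By \eqref{eq:Esmall}, the vector $\xi'=(I-E)^{-1}\xi$ satisfies $|\xi'|\le2\sigma$. Also $G\xi=\tilde G\xi'$. Taking $w=\Pi G\xi$, we obtain
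\[
|G\xi-w|=|(I-\Pi)\tilde G\xi'|\le2b\le\sum_{e\in\mathcal E_x}|e|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
In round $j$, apply Lemma~\ref{lem:frame} to the span of that round's $2d$ vectors. Compute $\tilde\rho_j$ by least squares, using the Euclidean norms of that lemma in place of the local norms. W.h.p., $\rho_j\le\tilde\rho_j\le\Gamma_0\rho_j$ for a fixed $\Gamma_0=\poly(\iota)$. Set $\Lambda_0=C_2\iota^2\Gamma_0$.

The vector $\sigma_0=\one$ satisfies the hypotheses of Lemma~\ref{lem:round}. If $\sigma_j$ does, then part (a) of that lemma gives
\[
\norm{G\sigma_{j+1}}\le\tfrac12\norm{G\sigma_j}+\tfrac14 .
\]
So $\sigma_{j+1}$ satisfies them too, and by induction $\norm{G\sigma_j}\le2^{-j}H+\frac12$. In particular, $\sigma_J\le\one=\sigma_0$.

Let $\sigma=\sum_{j<J}\sigma_j$. Then $\sigma\ge\one$ and $\norm{G\sigma}\le2H+J/2\le3H$. Moreover,
\[
\sum_{j<J}\rho_j\le2\Lambda_0\sum_{j=1}^J\sigma_j\le2\Lambda_0\sigma .
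\]
Let $\mathcal E_x$ be the concatenation of the lists from all rounds. Property (i) holds with $\Lambda=16d(d+1)\Lambda_0$. For property (ii), split $\xi=\sum_{j<J}\xi_j$ with $|\xi_j|\le\sigma_j$, apply Lemma~\ref{lem:round}(b) to each term, and add.

The space $W$ has dimension at most $2dJ+1$, and the solver is called $2dJ$ times. The existence statement follows by taking $\tilde G=G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with a bound on the powers of an average of random matrices. No independence between rows is assumed.

\begin{lemma}\label{lem:powers}
Let $K_1,\dots,K_k$ be i.i.d.\ $n\times n$ matrices with $\norm{K_i}\le b$ and $\norm{\E K_i}\le1/32$, where $b\ge1$. Let $T\ge1$ be an integer with $k\ge2T(32b)^2$, and let $K=\frac1k\sum_iK_i$. With probability at least $1-n^34^{-T}$,
\[
\norm{K^j}\le2^T4^{-j}\qquad\text{for all }j\ge0 .
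\]
\end{lemma}

\begin{proof}
Fix $1\le j\le T$ and states $x,y$. The quantity $\E[(K^j)_{xy}^2]$ is the average, over all words $(i_1,\dots,i_{2j})\in\{1,\dots,k\}^{2j}$, of
\[
\E\big[(K_{i_1}\cdots K_{i_j})_{xy}\,(K_{i_{j+1}}\cdots K_{i_{2j}})_{xy}\big].
\]
A matrix whose index occurs only once in the word can be replaced by its mean. If $r$ positions repeat an earlier index, then at most $2r$ positions carry an index that occurs more than once. So the term is at most $32^{-2j}(32b)^{2r}$ in absolute value.

In a uniformly random word, each position repeats an earlier index with conditional probability at most $2j/k$. Therefore
\[
\E[(K^j)_{xy}^2]\le32^{-2j}\Big(1+\frac{2j}k(32b)^2\Big)^{2j}\le256^{-j}.
\]
Since $\norm{K^j}^2\le n\sum_{x,y}(K^j)_{xy}^2$, we get $\E\sum_{j=1}^T64^j\norm{K^j}^2\le n^3$. By Markov's inequality, with the stated probability, $\norm{K^j}\le2^T8^{-j}$ for all $j\le T$. In particular $\norm{K^T}\le4^{-T}$. Submultiplicativity gives the claim for all $j$.
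\end{proof}

For any matrix $B$, consider the iteration $V\leftarrow V+B\big(R-(I-A)V\big)$. Each step costs one product and one application of $B$. It multiplies the residual $R-(I-A)V$ by
\[
Y(A,B)=I-(I-A)B .
\]
Started at zero, $t$ steps apply the linear map $G\big(I-Y(A,B)^t\big)$ to $R$. We call $\hat A$ an \emph{$N$-model} of $A$ if $B=(I-\hat A)^{-1}$ exists and $\norm{Y(A,B)^t}\le N3^{-t}$ for all $t\ge0$.

\begin{lemma}\label{lem:stage}
Let $A$ have positive entries and horizon at most $H$, and let $\tilde G$ satisfy \eqref{eq:solver}. Algorithm~\ref{alg:cal} uses $O(\iota^2)$ solver calls and $\poly(\iota)$ further products. Its output has $\poly(\iota)$ nonzero entries per row, and w.h.p. it is an $N$-model of $A$. Here $N=e^{O(\iota)}$ depends only on $n$, $H$ and $\delta$.
\end{lemma}

\begin{proof}
Condition on the conclusions of Theorem~\ref{thm:structure}, and on those of Lemma~\ref{lem:frame} for the final space $W$. Generate $Z_1,\dots,Z_k$ independently by Lemma~\ref{lem:model}, with $\epsilon=1/(32\Lambda)$. Set $K_i=(A-Z_i)G$.

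Let $|\xi|\le\sigma$, fix $x$, and take $w$ from Theorem~\ref{thm:structure}(ii). Since $(A-Z_i)w=0$,
\[
|(K_i\xi)(x)|=\big|\big((A-Z_i)(G\xi-w)\big)(x)\big|
\le\sum_{e\in\mathcal E_x}\big((A+|Z_i|)\,|e|\big)(x)\le(1+\Lambda_1)\Lambda\sigma(x).
\]
The same computation with $\E Z_i$ in place of $Z_i$ gives
\[
|(\E K_i\,\xi)(x)|\le\sum_{e\in\mathcal E_x}\big(|A-\E Z_i|\,|e|\big)(x)\le\epsilon\Lambda\sigma(x).
\]
Thus $\norm{K_i}_{(\sigma)}\le b:=(1+\Lambda_1)\Lambda$ and $\norm{\E K_i}_{(\sigma)}\le1/32$.

Take $T$ to be a large multiple of $\lceil\iota\rceil$, and let $k=\lceil2T(32b)^2\rceil$. Apply Lemma~\ref{lem:powers} after conjugating by $\diag(\sigma)$. Since $\one\le\sigma\le3H\one$, w.h.p. the matrix $K=(A-\hat A)G$ satisfies
\[
\norm{K^j}\le N4^{-j}\quad\text{for all }j,\qquad N=3H\,2^T .
\]
So $I+K$ is invertible, and hence so is $I-\hat A=(I+K)(I-A)$. With $B=(I-\hat A)^{-1}$ we have $Y(A,B)=K(I+K)^{-1}$. Expanding in powers of $K$ gives, for $t\ge1$,
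\[
\norm{Y(A,B)^t}\le\sum_{j\ge t}\binom{j-1}{t-1}\norm{K^j}\le N\Big(\frac{1/4}{1-1/4}\Big)^t=N3^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar H=2H$, and let $N$ be the number in Lemma~\ref{lem:stage} for the horizon bound $\bar H$. Set $\eta=1/(24nHN^2)$.

\emph{Step 1: the perturbed matrix.} We have $(I-\bar A)G\one\ge(1-\eta nH)\one\ge\one/2$. Multiplying by $\bar A^t$ and summing over $t$ shows that $\sum_t\bar A^t\one\le2G\one$. So $\bar A$ and all the $A_s$ have horizon at most $\bar H$. For $s\ge1$ the matrix $A_s$ has positive entries. A product with $A_s$ costs one product with $A$.

Let $G_s=(I-A_s)^{-1}$ and $h=G_q\one$. Then $\one\le h\le\bar H\one$ and $\bar Ah=h-\one\le(1-1/\bar H)h$. It follows that $G_sh\le\min\{2^s,\bar H\}h$ for $s<q$. By the choice of $A_s$ and $q$, the nonnegative matrix $X_s=(A_s-A_{s-1})G_{s-1}$ therefore satisfies
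\[
\norm{X_s}_{(h)}\le1/2,\qquad(I-A_s)G_{s-1}=I-X_s\qquad(1\le s\le q).
\]
The vector $h$ is used only in the analysis.

\emph{Step 2: from one stage to the next.} The matrix $\hat A_0=0$ is an $N$-model of $A_0=0$. Suppose that $\hat A_{s-1}$ is an $N$-model of $A_{s-1}$. A fixed number $O(\iota)$ of steps of the iteration for $A_{s-1}$ applies a linear map $S=G_{s-1}(I-F)$ with $\norm{F}\le1/(6\bar H)$. Hence $\norm{F}_{(h)}\le1/6$, and
\[
Y(A_s,S)=I-(I-X_s)(I-F),\qquad\norm{Y(A_s,S)}_{(h)}\le\tfrac12+\tfrac32\cdot\tfrac16=\tfrac34 .
\]
Now run $t=O(\iota)$ steps of the iteration for $A_s$ with $B=S$, where $t$ is chosen so that $\bar H(3/4)^t\le1/(8\bar H^2)$. This defines a linear map $\tilde G_s$ that satisfies \eqref{eq:solver} for $A_s$ and $\bar H$. One call costs $O(\iota^2)$ products. By Lemma~\ref{lem:stage}, w.h.p. $\hat A_s$ is an $N$-model of $A_s$, with the same $N$.

There are $q=O(\iota)$ stages, each using $\poly(\iota)$ products. We fix $c_0$ so that the total failure probability is at most $\delta$. The remaining work consists of linear algebra, medians and (F3), and it takes $\poly(n,\iota)$ operations.

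\emph{Step 3: removing the perturbation.} Let $B=(I-\hat A_q)^{-1}$, $\bar Y=Y(\bar A,B)$ and $Y=Y(A,B)$. Then $\norm{B}=\norm{G_q(I-\bar Y)}\le4HN$, so
\[
\norm{Y-\bar Y}\le\eta n\norm{B}\le\frac1{6N}.
\]
The norm $\norm{v}_*=\sup_{t\ge0}3^t\norm{\bar Y^tv}$ lies between $\norm{v}$ and $N\norm{v}$. In this norm $\bar Y$ has operator norm at most $1/3$, so $Y$ has operator norm at most $1/3+1/6=1/2$. Thus $\norm{Y^t}\le N2^{-t}$.

Finally, $V_t-V^\star=GY^t(I-A)(V_0-V^\star)$, and $\norm{I-A}\le\norm{I+A}\le\norm{G}\le H$. Therefore $\norm{V_t-V^\star}\le H^2N2^{-t}\norm{V_0-V^\star}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stop}}

Let $A=\gamma P$ and $H=1/(1-\gamma)$. Rows of $A$ that do not enter \eqref{eq:stop} may be set to zero, since we use only $A\ge0$ and $A\one\le\gamma\one$. Define
\[
\phi_x(t)=\max_u\{R(x,u)+\kappa(x,u)t\}.
\]
Each $\phi_x$ is known, convex, nondecreasing and $1$-Lipschitz. Applying these functions entrywise, \eqref{eq:stop} reads $V^\star=\phi(AV^\star)$.

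We maintain a vector $U$ and a number $\tau>0$ such that
\begin{equation}\label{eq:inv}
U\ge\phi(AU),\qquad U-V^\star\le2\tau\one .
\end{equation}
The first inequality implies $U\ge V^\star$, by monotonicity and contraction. Initially $U=H\one$ and $\tau=H/2$.

\emph{One linear system.} Use one product to compute $AU$, and let
\[
f_x(t)=U(x)-\phi_x\big((AU)(x)-t\big).
\]
This function is concave, nondecreasing and $1$-Lipschitz, with $f_x(0)\ge0$. The error $\Delta=U-V^\star$ satisfies $\Delta=f(A\Delta)$.

Let $\ell_x$ be the affine function that agrees with $\min\{f_x,\tau\}$ at $0$ and $\tau$. Its slope lies in $[0,1]$. On $[0,\tau]$ we have $0\le\ell_x\le\min\{f_x,\tau\}$, by concavity. So the linear system
\begin{equation}\label{eq:chord}
b=\ell(Ab)
\end{equation}
has a unique solution, and it satisfies $0\le b\le\tau\one$ and $b\le f(Ab)$. The last inequality says that $U-b\ge\phi(A(U-b))$.

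\emph{Progress.} We claim that
\begin{equation}\label{eq:scalar}
\min\{2\tau,\ f_x(\tau+2t)\}\le\tau+2\ell_x(t)\qquad\text{for }0\le t\le\tau .
\end{equation}
Suppose first that $f_x(\tau)\le\tau$. Then $\ell_x$ is the chord of $f_x$ on $[0,\tau]$, with some slope $\beta$. Concavity gives
\[
f_x(\tau+2t)\le f_x(\tau)+2\beta t\le\tau+2\ell_x(t).
\]
Suppose next that $f_x(\tau)>\tau$. Then $\ell_x(t)=t+c(1-t/\tau)$, where $c=\min\{f_x(0),\tau\}$. If $\ell_x(t)\ge\tau/2$, the claim is immediate. Otherwise $t<\tau/2$ and $c=f_x(0)$, so
\[
f_x(\tau+2t)\le c+\tau+2t\le\tau+2\ell_x(t).
\]
This proves \eqref{eq:scalar}.

Let $\mu=\max_x\big(\Delta(x)-\tau-2b(x)\big)_+$. Then $A\Delta\le\tau\one+2Ab+\gamma\mu\one$. By \eqref{eq:scalar} and \eqref{eq:chord},
\[
\Delta=\min\{2\tau\one,\ f(A\Delta)\}\le\tau\one+2b+\gamma\mu\one .
\]
Thus $\mu\le\gamma\mu$, so $\mu=0$. It follows that $\Delta-b\le(\Delta+\tau\one)/2\le\frac32\tau\one$.

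\emph{Inexact solution.} The matrix in \eqref{eq:chord} is $A$ with its rows multiplied by known numbers in $[0,1]$. It has horizon at most $H$, and a product with it costs one product with $A$. By Theorem~\ref{thm:main}, started at zero, $\poly(\iota)$ products give $\tilde b$ with $\norm{\tilde b-b}\le\nu:=\tau/(12H)$.

Set $U'=U-\tilde b+2H\nu\one$. The entries of $U'-(U-b)$ lie between $(2H-1)\nu$ and $(2H+1)\nu$. Since $\gamma(2H+1)\le2H-1$,
\[
\phi(AU')\le U-b+\gamma(2H+1)\nu\one\le U',
\qquad
U'-V^\star\le\big(\tfrac32\tau+3H\nu\big)\one=\tfrac74\tau\one .
\]
So \eqref{eq:inv} holds for $U'$ and $\tau'=7\tau/8$.

After $T=O(\log(2H/\varepsilon))$ rounds we have $2\tau\le\varepsilon$. Using failure probability $\delta/T$ in each call of Theorem~\ref{thm:main} completes the proof. \qed

\end{document}
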